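# Spontaneous Patrols: Synchronized Exploration in Sliding-Window Bandits

Claude

*Autonomous unpublished manuscript*

*Abstract—* **The sliding-window upper credible limit (SW-UCL) algorithm selects each suboptimal arm on the order of $\log w$ times in a window of width $w$. We ask where in the window these selections fall. We prove that, from any initial condition, sampling noise collects them into a single burst. For the uninformative prior, a case that includes sliding-window UCB with Gaussian rewards, the burst forms within $(\log w)^{2+o(1)}$ windows and lasts at most $(\log w)^5$ rounds. For a correlated prior, different arms also synchronize. Arms that remain connected in the graph of the prior precision matrix, once the best arm is deleted, share one burst of length $w^{o(1)}$. Consequently, an event at a suboptimal arm waits about $w/2$ rounds on average to be observed. The same selections, evenly spaced, would observe it in $O(w/\log w)$ rounds.**

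## I. Introduction

A robot that monitors an event must occasionally leave it to inspect other regions. The number of inspections determines how much evidence about the current event is lost. Their timing determines how long the next event goes unnoticed.

Srivastava, Reverdy and Leonard [1] model this task as a Gaussian multiarmed bandit problem with change points. Their SW-UCL algorithm computes a posterior from the last $w$ observations and selects the arm with the largest upper credible limit. It combines the sliding window of [2] with the index of [3], and its prior covariance can encode spatial structure.

The theory of such algorithms mostly counts selections. Upper bounds are given in [1], [2], [4], [5], and correlated priors without a window are treated in [6]. Mendelson and Tadmor [7] obtain worst-case lower bounds for sliding-window UCB from deterministic instances. The closest work on timing that we know is by Boone [8], who studies the exploration episodes of index policies without a window.

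Counting says little about timing. With order $\log w$ inspections per window, the counting argument behind the lower bound of [2] shows only that the mean wait for an inspection is at least of order $w/\log w$. In this paper, we determine which schedule SW-UCL settles into. It is asymptotically the worst one for this wait: all inspections of an arm arrive together.

The effect resembles bus bunching [9], but it has a different cause. Without noise, an evenly spaced schedule can repeat forever. With noise, two groups of inspections exchange samples in a nearly fair game until one group is extinct. The use of a bounded martingale to prove extinction is borrowed from neutral population genetics [10]. The work here is to find such a martingale in the algorithm.

Section II fixes the setting. Section III reduces the algorithm to a first-passage rule, and Section IV constructs the martingale. Sections V and VI treat the uninformative and the correlated prior. Section VII gives the consequences for surveillance.

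## II. Preliminaries

### A. The SW-UCL Algorithm

There are $N\ge2$ arms. Arm $i$ returns its mean $m_i$ plus Gaussian noise, whose variance we scale to one. Time $0$ is a change point, and the content of the window at that time is arbitrary. Afterwards the means are constant, with $\Delta_i=m_1-m_i>0$ for $i\ne1$.

The prior has mean $\mu_0$ and precision matrix $\Lambda$, which is either positive definite or zero (the uninformative prior). The window at time $t$ consists of the rounds $(t-w,t]$ and contains $n_i(t)$ samples of arm $i$. Let $\mu_i(t)$ and $\sigma_i(t)$ be the resulting posterior mean and standard deviation. Round $t+1$ selects a maximizer of
$$Q_i(t)=\mu_i(t)+z\sigma_i(t),$$
where $Q_i=\infty$ if $\Lambda=0$ and $n_i=0$.

In [1], $z=\Phi^{-1}\big(1-1/(\sqrt{2\pi e}\,w)\big)$, so that $z^2\sim2\log w$. The theorems use only $z^2=\Theta(\log w)$, and therefore also cover the index of [2].

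### B. Phases, Components and Conventions

The *phase* of round $t$ is $t\bmod w$, viewed as a point on a circle. Join suboptimal arms $i\ne l$ by an edge if $\Lambda_{il}\neq0$. A *component* is a connected component of this graph. If $\Lambda=0$, each suboptimal arm is its own component.

We fix $N$, the means and the prior, and let $w\to\infty$. No constant depends on the initial window. We write
$$n=\log w,\qquad L=\log n,\qquad \kappa=L^4/\sqrt n,\qquad \eta=n^{-2/5},\qquad \nu_i=z^2/\Delta_i^2,$$
and $\tilde O$ hides powers of $L$.

Let $\xi_{i,k}$ be the noise in the $k$-th sample of arm $i$ after time $0$. Given the history $\mathcal F_t$, the unread noise values are independent standard Gaussians.

A finite sequence is *$\lambda$-typical* if every run of $u$ consecutive terms has sum at most $\lambda\sqrt u$ in absolute value. Samples are called typical if their noise values are. By a union bound, $n^{O(1)}$ fresh samples are $(L/2)$-typical except with probability smaller than any power of $1/n$. A concatenation of boundedly many $\lambda$-typical sequences is $O(\lambda)$-typical.

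For $t\ge w$, let $W_i$ be the sum of the noise of arm $i$ in the window, and let $\beta=\Lambda(m-\mu_0)$. Then $(\Lambda+\operatorname{diag}(n_i))(\mu-m)=W-\beta$. The Cauchy–Schwarz inequality and the Schur complement formula give
$$|\mu_i-m_i|\le\sigma_i\,(\chi+O(1)),\qquad n_i\le\sigma_i^{-2}\le n_i+\Lambda_{ii},\tag{1}$$
where $\chi^2=\sum_{l:\,n_l>0}W_l^2/n_l$.

## III. SW-UCL between Change Points: A Reduced Model

### A. Removing the Best Arm

For $i\ne1$, let $\tilde\mu_i$, $\tilde\sigma_i$ and $\tilde Q_i$ be computed from the posterior conditioned on the true value of $m_1$. These quantities depend only on the window data of the component of $i$. They satisfy (1) with arm 1 omitted from $\chi$.

Let $\bar n=\lceil C_0n\rceil$, where $C_0$ is a large constant with $\bar n\ge2\max_i\nu_i$, and put $b=N\bar n$. A suboptimal arm is *active* if $n_i<\bar n$ and $\tilde Q_i>m_1$.

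*Lemma 1 (**Reduction**):* There is $\gamma>0$ such that, with probability $1-o(1)$, the following statements hold for all $t\in[2w,w^{1+2\gamma}]$:

(i) $n_i(t)\le\bar n$ for every $i\ne1$;

(ii) round $t+1$ selects an active arm if there is one, and arm 1 otherwise.

*Proof:* With probability $1-o(1)$, the first $w^2$ samples of each arm are $4\sqrt n$-typical. By (1), $Q_i$ and $\tilde Q_i$ are then within $O(\sqrt{n/n_i})$ of $m_i$ during $[w,w^2]$. Let $\theta=m_1-\min_{i\neq1}\Delta_i/2$. For $C_0$ large, $n_1\ge\bar n$ implies $Q_1>\theta$, and $n_i\ge\bar n$ implies $Q_i,\tilde Q_i<\theta$ for $i\ne1$.

During $[w,w+b]$, the window of each arm begins at one of its first $b+1$ samples. The maximal inequality, applied on dyadic ranges of run lengths, gives $\chi=O(L)$ at all these times, except with probability $O(n^2e^{-L^2/4})$. Hence $Q_1\ge m_1>\theta$ on this interval.

If $Q_1>\theta$ at $b$ consecutive times, each suboptimal arm takes at most $\bar n$ of the corresponding rounds. Arm 1 therefore takes at least $\bar n$ of them, and $Q_1>\theta$ at the next time. By induction, $Q_1>\theta$ on $[w,w^2]$. A suboptimal arm is thus selected only when $n_i<\bar n$, which proves (i).

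Now $n_1\ge w/2$. The posterior regression coefficients of the other means on $m_1$ are bounded. Hence $Q_1$ is within $O(\sqrt{n/w})$ of $m_1$, and $Q_i$ is within $O(\sqrt{n/w})$ of $\tilde Q_i$. It remains to exclude $|\tilde Q_i-m_1|\le w^{-1/3}$.

The window data of each suboptimal arm form a run among its first $U=\lceil\bar nw^{2\gamma}\rceil$ samples after time $w$. There are at most $(U+1)^{2N}$ joint choices of runs. For a fixed choice with $1\le n_i\le\bar n$, the variable $\tilde Q_i$ is Gaussian, and each sample of arm $i$ enters it with coefficient $\tilde\sigma_i^2=\Omega(1/n)$. The excluded event then has probability $O(nw^{-1/3})$, and a union bound applies for small $\gamma$.

Finally, these $U$ samples are $3\sqrt{\log U}$-typical with probability $1-o(1)$. For small $\gamma$, this gives $\chi\le z/2$ with arm 1 omitted. Then (1) yields $\tilde Q_i>m_1+1$ whenever $n_i=0$. ■

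From now on we study the *reduced process*. It starts at time $2w$ from a window satisfying (i). It selects the active arm of largest index, or arm 1 if no arm is active. It satisfies (i) at all later times, and it agrees with SW-UCL up to time $w^{1+2\gamma}$ with probability $1-o(1)$.

### B. Quiet Phases

*Lemma 2 (**Locality**):* If a component is selected in round $t>2w+b$, then it was selected in one of the rounds $t-w-b,\dots,t-w-1$.

*Proof:* Some round $s\in[t-b,t-1]$ selects arm 1, so no arm is active at time $s-1$. Before the component is next selected, its window data must change. This can happen only through the expiry of one of its samples. ■

Fix an integer $R$ with $12\le R=w^{o(1)}$, and condition on $\mathcal F_{3w}$. Let $\mathcal Z$ be the set of phases of the suboptimal selections in $(w,3w]$, so that $|\mathcal Z|\le2b$. By Lemma 2, every later suboptimal selection up to time $(R+1)w$ has phase within $bR$ of $\mathcal Z$.

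Call a phase *quiet* if its distance from $\mathcal Z$ exceeds $b(R+1)$. The other phases form at most $2b$ arcs, each of length $O(n^2R)$.

Two quiet phases cut the circle into two *sides*. Let $3w\le t_0<t_1<\cdots$ be successive times with these phases, so that $t_{r+2}=t_r+w$. *Batch $r$* of an arm consists of its samples in $(t_r,t_{r+1}]$. Even batches belong to one side and odd batches to the other.

No arm is active at any $t_r$. If batch $r$ is empty for all arms of a component, then so is batch $r+2$, by Lemma 2. We then say that the component has *vacated* that side.

*Lemma 3 (**Two sides suffice**):* Suppose that, for every component, every pair of quiet phases and every history at $t_0$, a side is vacated within $J$ batches with probability at least $\pi$. Then, except with probability $O(n^2)(1-\pi)^{\lfloor R/J\rfloor}$, the selections of each component in $((R-2)w,Rw]$ have phases in one arc of length $O(n^2R)$.

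*Proof:* For each of the at most $2b$ arcs, take the two quiet phases adjacent to it. There is time for $\lfloor R/J\rfloor$ successive attempts before $(R-2)w$. After a success, the component cannot be selected both inside and outside that arc. A union bound completes the proof. ■

### C. Activity as a First Passage

For $i\ne1$, define
$$Y_i(k)=\sum_{v\le k}\Big(\frac{\Delta_i}2-\xi_{i,v}\Big),\qquad q_i(u)=\min\Big\{\frac{\Delta_i}2(\sqrt u-\sqrt{\nu_i})^2,\ L^7\Big\},$$
$$G_i(j,k)=Y_i(k)-Y_i(j)+q_i(k-j)-c_i,\qquad c_i=\frac{\Delta_i}2(\nu_i-\Lambda_{ii})-\beta_i .$$
For large $w$, the function $q_i$ is $\kappa$-Lipschitz. A time $t\ge3w$ is *$\lambda$-typical* if the samples of each suboptimal arm in $(t-2w,t]$ are $\lambda$-typical.

*Lemma 4 (**Activity at typical times**):* At a $\lambda$-typical time with $1\le\lambda=O(L^3)$, the following statements hold for $i\neq1$:

(i) $n_i=\nu_i+O(\lambda\sqrt n)$;

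(ii) if the window holds samples $j+1,\dots,k$ of arm $i$, then
$$n_i(m_1-\tilde Q_i)=G_i(j,k)+\sum_{l\ne1}\Lambda_{il}\frac{W_l}{n_l}+O\Big(\frac{1+|n_i-\nu_i|}{n}\Big).\tag{2}$$

In particular, arm $i$ is active if $G_i<-\eta$ and inactive if $G_i>\eta$. If $\Lambda=0$, it is active exactly when $G_i<0$.

*Proof:* Apply (1) during $[t-w,t]$. An active arm has $n_i\le\nu_i+O(\lambda\sqrt n)$, and an inactive arm has $n_i\ge\nu_i-O(\lambda\sqrt n)$. The first bound, used at the last selection of arm $i$, gives the upper bound in (i).

All arms were inactive just before the last selection of arm 1. Since then, $\sum_{i\ne1}n_i$ has fallen by at most one. Together with the upper bounds, this gives the lower bound in (i).

For (ii), the errors $\varepsilon_i=\tilde\mu_i-m_i$ satisfy
$$n_i\varepsilon_i=W_i-\beta_i-\sum_{l\ne1}\Lambda_{il}\varepsilon_l,$$
so $\varepsilon_l=W_l/n_l+O(1/n)$. Also $\tilde\sigma_i^{-2}=n_i+\Lambda_{ii}+O(1/n)$, and therefore
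$$zn_i\tilde\sigma_i=z\sqrt{n_i}-\Delta_i\Lambda_{ii}/2+O\big((1+|n_i-\nu_i|)/n\big).$$
Substitute these into $n_i\Delta_i-n_i\varepsilon_i-zn_i\tilde\sigma_i$ and complete the square. By (i), the cap in $q_i$ is not reached. If $\Lambda=0$, the calculation is exact. ■

We drop the arm index when no confusion can arise. Let $a_r$ be the number of samples of the arm up to time $t_r$, and define its *drawdown*
$$D_r=\max_{a_0\le j\le a_r}\{Y(j)-Y(a_r)+\kappa(a_r-j)\}\ \ge0 .$$
Since $q$ is $\kappa$-Lipschitz,
$$G(a_r,k)\le G(j,k)+D_r\qquad(a_0\le j\le a_r\le k).\tag{3}$$
On a $\lambda$-typical stretch of samples we also have
$$Y(k)-Y(j)-\kappa(k-j)\ge\Delta(k-j)/4-O(\lambda^2).\tag{4}$$

## IV. Exchange of Samples between Two Sides: A Martingale

Lemma 4 suggests that a batch continues until it and the preceding batch together satisfy $G\ge0$. We first study this rule as a Markov chain.

A state $s=(u,y)$ records the size of a batch and its total increment of $Y$. For a fresh copy of the walk $Y$, let
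$$g_s(v)=y+Y(v)+q(u+v)-c,\qquad \tau(s)=\min\{v\ge0:g_s(v)\ge0\}.$$
The next state is $s'=(\tau(s),Y(\tau(s)))$. Put $x(s)=\mathbb E[\tau(s)]$ and $\bar x=x(0,0)$. Either $x(s)=0$ or $x(s)\ge1$. Gaussian tails give $\|\tau(s)\|_4=O(n+|y|)$, and in particular $\bar x=O(n)$.

*Lemma 5 (**The batch chain**):* There is a constant $p\in(0,1)$ such that the following statements hold uniformly in $s$:

(i) if $y\ge\kappa u$, then $x(s)+\mathbb E[x(s')]=\bar x$;

(ii) for $k=1,2$, the probability that $|g_s(v)|\le\eta$ for at least $k$ values of $v\ge1$ is $O(\eta^k)$;

(iii) $\operatorname{Var}x(s')=\tilde O(1)$;

(iv) if $x(s)>0$, then $x(u,y)-x(u,y+1)\ge p$, and for every real $a$,
$$\mathbb P\big[\,|x(s')-a|\ge p\ \text{ or }\ x(s')=0\,\big]\ge p .$$

*Proof:* If $y\ge\kappa u$, then $g_s\ge g_{(0,0)}$, so $\tau(s)\le\tau(0,0)$. By the strong Markov property, the remaining time $\tau(0,0)-\tau(s)$ has conditional mean $x(s')$. This proves (i).

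The process $g_s$ has independent Gaussian steps with unit variance and means in $[\Delta/4,\Delta]$. Its expected number of visits to any unit interval is therefore $O(1)$. Summing the one-step density over the previous position shows that it visits $[-\eta,\eta]$ on average $O(\eta)$ times. Restarting at the first visit gives (ii).

Suppose $x(s)>0$, and condition on $\tau$ and on the path before $\tau$. The overshoot $g_s(\tau)$ has the law of $X-d$ given $X\ge d$, where $X$ is standard Gaussian and $d>-\Delta$. This law is stochastically decreasing in $d$. Hence the overshoot has bounded moments, and it is less than one with probability bounded below. The bound on visits to unit intervals also gives a constant $d_0$ with $\mathbb P[d\le d_0]\ge1/2$.

It follows that $Y(\tau)=(c-y)^++\tilde O(1)$ in mean square, and this also holds when $x(s)=0$. Wald's identity gives $\Delta x(s)/2=(c-y)^++\tilde O(1)$ for every state. Applying this formula to $s'$ proves (iii).

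For (iv), we have $\tau(u,y)\ge\tau(u,y+1)$. The inequality is strict if $\tau(u,y+1)=0$, or if the overshoot at that time is less than one. This proves the first claim.

Now condition as above, with $d\le d_0$. The overshoot lies in each of $[0,1]$ and $[2,3]$ with probability bounded below. By the first claim and monotonicity in $y$, either $x(s')=0$ on the second event, or the values of $x(s')$ on the two events are separated by a constant. Decreasing $p$ proves the second claim. ■

For a sequence of states $S_r$, define
$$M_r=x(S_r)\quad(r\text{ even}),\qquad M_r=\bar x-x(S_r)\quad(r\text{ odd}).$$
This is the predicted size of the next even batch. By (i), it is a martingale for the chain as long as $y\ge\kappa u$. By (iv), it keeps moving until a batch is empty.

In the reduced process we use the states
$$S_r=\big(a_r-a_{r-1},\ Y(a_r)-Y(a_{r-1})\big).$$
We write $\tau_r$ for $\tau(S_r)$ computed from the samples unread at $t_r$. Batch $r$ *follows the chain* if $a_{r+1}-a_r=\tau_r$.

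## V. The Uninformative Prior: One Burst per Arm

*Theorem 1 (**Bunching**):* Let $\Lambda=0$ and $R=\lceil(\log w\,\log\log w)^2\rceil$. Uniformly in the initial window and in $t\ge Rw$, the following statements hold for SW-UCL with probability $1-o(1)$:

(i) $n_i(t)=(1+o(1))z^2/\Delta_i^2$ for every $i\ne1$;

(ii) for every $i\ne1$, the selections of arm $i$ in $(t-2w,t]$ have phases in one arc of length at most $(\log w)^5$.

*Proof:* Restart the clock so that $t=Rw$, and pass to the reduced process. Statement (i) follows from Lemma 4. By Lemma 3, statement (ii) follows if an arm vacates a side within $J=\lceil Kn^2\rceil$ batches with probability at least $1/2$, for a large constant $K$. We condition on the history at $t_0$.

*Step 1: The drawdown is small.* Let $V_r$ count the indices $k\in(a_r,a_{r+2}]$ with $|G(a_r,k)|\le\eta$. It is $\mathcal F_{t_{r+2}}$-measurable, and Lemma 5(ii) gives
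$$\mathbb P[V_r\ge k\mid\mathcal F_{t_r}]=O(\eta^k),\qquad k=1,2.\tag{5}$$
Let $\mathcal T$ be the event that the next $n^4$ samples of each suboptimal arm are $L$-typical, and that no 100 consecutive indices $r\le J$ of one parity all have $V_r\ge1$. Then $\mathbb P[\mathcal T^c]\le n^{-20}$.

We work on $\mathcal T$ with $r\ge4$. For $a_r\le k<a_{r+2}$, sample $k+1$ was drawn when $G(j,k)<0$ for some $j\le a_r$. At $t_{r+2}$ the arm is inactive. By (3),
$$G(a_r,k)<D_r\quad(a_r\le k<a_{r+2}),\qquad H_r:=G(a_r,a_{r+2})\ge0.\tag{6}$$

By (4), all drawdowns are $O(L^2)$. If $D_{r+2}>0$, it is attained at some $k<a_{r+2}$ within $O(L^2)$ of $a_{r+2}$, and $k>a_r$ by Lemma 4(i). Hence, for a deterministic $\epsilon=O(\kappa L^2)=o(\eta)$,
$$0<D_{r+2}\le G(a_r,k)-H_r+\epsilon<D_r-H_r+\epsilon.\tag{7}$$

This is a recursion of Lindley's type [11]. Along each parity, the drawdown rises by at most $\epsilon$ per step. Whenever $V_r=0$, it falls by at least $\eta/2$ or reaches zero. It therefore reaches zero within $O(L^2/\eta)$ steps, and $D_r\le100\epsilon$ for all $r\ge n$.

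*Step 2: Departures from the chain are rare.* Let $r\ge n$. If $D_{r+2}>0$, then (6) and (7) place both $H_r$ and $G(a_r,k)$ in $[-\eta,\eta]$. Thus $V_r\ge2$.

Let $F_r=\min\{k\ge a_r:G(a_r,k)\ge0\}$. By (4) and (6), $0\le a_{r+2}-F_r=O(L^2)$ on $\mathcal T$. If $F_r<a_{r+2}$, then $0\le G(a_r,F_r)<D_r$. For $r\ge n+2$, this forces both $V_r\ge1$ and $V_{r-2}\ge2$. By (5), that has probability $O(\eta^3)=O(n^{-6/5})$.

On $\mathcal T$ we also have $F_{r-1}\le a_r+\tau_r\le a_{r+1}$. Thus, for $r\ge2n$, batch $r$ follows the chain except with probability $O(n^{-6/5})$. Moreover,
$$e_r:=\tau_r+\tau_{r+1}-(F_r-a_r)$$
satisfies $\mathbb E[|e_r|;\mathcal T]=\tilde O(n^{-6/5})$.

*Step 3: Extinction.* Since $\mathbb E[F_r-a_r\mid\mathcal F_{t_r}]=\bar x$,
$$\mathbb E[M_{r+1}-M_r\mid\mathcal F_{t_r}]=\pm\mathbb E[e_r\mid\mathcal F_{t_r}].$$
On $\mathcal T$ we have $M_r=O(n)$. Both $\|M_r\|_4$ and $\|e_r\|_4$ are $O(n)$, so the contribution of $\mathcal T^c$ is negligible. Therefore $\mathbb E[M_r(M_{r+1}-M_r)]=\tilde O(n^{-1/5})$. Telescoping $\mathbb E[M_r^2]$ gives
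$$\sum_{2n\le r<J}\mathbb E[(M_{r+1}-M_r)^2]\le Cn^2+o(J),$$
where $C$ does not depend on $K$.

Let $\rho$ be the index of the first empty batch. Up to probability $o(1)$, the event $\{\rho>r\}$ equals $\{\rho\ge r,\ x(S_r)>0\}\in\mathcal F_{t_r}$. Lemma 5(iv), with $a=\bar x-x(S_r)$, and Step 2 give
$$p\,\mathbb P[\rho>r]\le\mathbb P[|M_{r+1}-M_r|\ge p]+\mathbb P[\rho=r+1]+o(1),$$
uniformly for $2n\le r<J$. Summing over $r$ yields $\mathbb P[\rho\ge J]\le C/(p^3K)+o(1)$. This is below $1/2$ for large $K$. ■

Noise is essential in Theorem 1. Take $N=2$ and let every reward equal its mean. Then arm 2 is selected exactly when $n_2\le n^*$, for some integer $n^*$. From any window containing $n^*$ selections of arm 2, the schedule repeats forever with period $w+1$, however those selections are placed.

## VI. Correlated Priors: One Burst per Component

With a correlated prior, the sum in (2) lets the samples of one arm activate a neighboring arm. We show that this weak coupling synchronizes a whole component.

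### A. Steering the Chain

A state $s=(u,y)$ is *admissible* if $y\ge\kappa u$ and $|g_s(0)|>\eta$. A transition is *clean* if its samples are $L$-typical, $|g_s(v)|>\eta$ for $1\le v\le\tau$, and $|g_{s'}(0)|>\eta$. Note that $g_{s'}(0)=g_{(0,0)}(\tau)$. By Lemma 5(ii), a transition from an admissible state is clean with probability $1-O(\eta)$.

Such a clean transition satisfies
$$Y(\tau)-Y(v)\ge\kappa(\tau-v),\qquad 0\le v\le\tau.\tag{8}$$
For $0<\tau-v\le\eta/(2\kappa)$, this follows from $g_s(\tau)-g_s(v)>\eta$. For longer runs it follows from (4), even if the samples are only $O(L^3)$-typical. In particular, $s'$ is admissible.

The chain *wins* if $x(S_r)=0$ at an odd $r$, and *loses* if this happens at an even $r$. After a win, all its odd batches are empty. After a loss, all its even batches are empty.

*Lemma 6 (**Steering**):* There is $J_0=O(n^{7/6})$ with the following property. From an admissible state of either parity with $M\ge p$, the chain makes $J_0$ clean transitions and wins with probability at least $\exp(-O(n^{5/6}))$.

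*Proof:* Let $\alpha=n^{-1/6}$. Stop at the first win, loss or unclean transition. Before stopping, $0\le M_r\le\bar x$, and we put $Z_r=e^{\alpha M_r}$. At an unclean transition put $Z_r=0$. At a clean win or loss put $Z_r=(1+\alpha p/2)e^{\alpha M_r}$.

The increments of $M$ have conditional mean zero by Lemma 5(i). On a clean transition,
$$Z_{r+1}/Z_r\ge1+\alpha(M_{r+1}-M_r),$$
with an additional $\Omega(\alpha^2)$ if $|M_{r+1}-M_r|\ge p$ or $x(S_{r+1})=0$. Lemma 5(iii), (iv) and the Cauchy–Schwarz inequality give
$$\mathbb E[Z_{r+1}/Z_r\mid S_r]\ge1-O(\eta)-\tilde O(\alpha\sqrt\eta)+\Omega(\alpha^2)\ge1+c_0\alpha^2$$
for a constant $c_0>0$.

Counting $r$ from the start, the stopped process $(1+c_0\alpha^2)^{-r}(Z_r-1)^+$ is therefore a submartingale. Its initial value is at least $\alpha p$. It is zero at an unclean transition, at most $\alpha p/2$ at a loss, and at most $2e^{\alpha\bar x}$ at a win. If $J_0$ is a large multiple of $n/\alpha$, it is at most $\alpha p/4$ on paths still running at $J_0$.

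A clean win thus has probability at least $\alpha pe^{-\alpha\bar x}/8$. Keeping the remaining transitions clean costs a factor $(1-O(\eta))^{J_0}=\exp(-o(n^{5/6}))$. ■

### B. Synchronization

*Theorem 2 (**Synchronization**):* Let $\Lambda$ be positive definite, and let $h=\exp((\log w)^{6/7})=w^{o(1)}$. Uniformly in the initial window and in $t\ge hw$, the following statements hold for SW-UCL with probability $1-o(1)$:

(i) $n_i(t)=(1+o(1))z^2/\Delta_i^2$ for every $i\ne1$;

(ii) for every component, all selections of its arms in $(t-2w,t]$ have phases in one arc of length at most $h$;

(iii) during the next $w^\gamma$ windows, with $\gamma$ as in Lemma 1, the selections of each component have phases within $w^{2\gamma}$ of its arc.

*Proof:* Take $R=\lfloor\sqrt h\rfloor$, restart the clock so that $t=Rw$, and pass to the reduced process. Statement (i) follows from Lemma 4, and (iii) follows from (ii) and Lemma 2. By Lemma 3, it suffices to show that a given component vacates a side within $O(n^{7/6})$ batches with probability at least $\exp(-O(n^{5/6}))$.

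Call an index $r\ge4$ *orderly* if, for every suboptimal arm, $D_{r-1}=D_r=0$, the state $S_r$ is admissible, and each batch since $t_0$ is $2L^3$-typical.

*Step 1: The algorithm follows clean transitions.* Let $r$ be orderly, and suppose that the unread samples of every suboptimal arm give a clean transition. As long as no arm has passed its sample $k=a_r+\tau_r$, the time is $O(L^3)$-typical.

Until $t_{r+1}$, an arm that has reached $k$ has window $(j,k]$ with $j\le a_{r-1}$. By (3), $G(j,k)\ge G(a_{r-1},k)>\eta$, so the arm is inactive. Thus no arm passes $k$. No arm stops short of $k$ either, since it would then be active at $t_{r+1}$.

All batches therefore follow their chains, and $r+1$ is orderly by (8). The chains of different arms use independent samples. We may thus apply Lemma 6 to one arm while all others make clean transitions, with total probability at least $\exp(-O(n^{5/6}))$.

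*Step 2: Reaching an orderly index.* With probability $1-o(1)$, batches $0,\dots,3$ are $L$-typical. For $r=4,5,6$ and each suboptimal arm, let $v\ge0$ be the first index with $g_{S_r}(v)\ge-2L$. Require that the first $v$ unread samples are $L$-typical, that step $v+1$ of $Y$ lies in $[L^3,L^3+1]$, and that $|g_{(0,0)}(v+1)|>\eta$. Given $\mathcal F_{t_r}$, this has probability at least $\exp(-O(L^6))$.

The large steps are upward, so all drawdowns remain $O(L^2)$. By (3), the arm is inactive after its large step. If $v\ge1$, then $g_{S_r}<-\eta$ up to index $v$, so the arm must take that step. Each batch is therefore either empty or exactly the prescribed $v+1$ samples. We condition only on this observed outcome, so the unread samples stay fresh.

A nonempty batch of this kind gives $D_{r+1}=0$, and an empty one gives $D_{r+1}=D_r$. Two consecutive batches cannot both be empty, by Lemma 4(i). Hence $D_6=D_7=0$, and the index $7$ is orderly.

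*Step 3: A winner recruits a neighbor.* Suppose that, at an orderly index, arm $i$ has won, arm $l$ has lost, and $\Lambda_{li}\ne0$. Make at least four clean transitions, ending at an odd index $r$. Arm $l$ then has state $(0,0)$.

In batch $r$, let all arms other than $l$ make clean transitions. For arm $l$, require $L$-typical samples, $g(v)<-\eta$ for $v<\tau$, and
$$g(\tau)\in[\omega,2\omega],\qquad \omega=L^2/\sqrt n .$$
This has probability $\Omega(\omega)$. Indeed, with probability at least $1/3$, the path before crossing is $(L/2)$-typical, avoids $[-\eta,0)$, and has $d\le d_0$ in the notation of Lemma 5. Given such a path, the density of the overshoot near zero is bounded below.

The times in this batch are $O(L)$-typical, so the last two terms of (2) are $O(L/\sqrt n)=o(\omega)$. The argument of Step 1 therefore still applies, and so does (8).

In batch $r+1$, arm $i$ starts from $(0,0)$. Put
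$$\delta=-\operatorname{sign}(\Lambda_{li})\,L^{5/2}/\sqrt n .$$
Require its transition to be clean, except that $L$-typicality is now imposed on its noise values minus $\delta$. If the means of its next $O(n)$ noise values were shifted by $\delta$, this event would have probability $1-o(1)$. The Cauchy–Schwarz inequality for the likelihood ratio shows that its actual probability is at least $\exp(-O(L^5))$. The resulting batch is $L^3$-typical.

Require also that the next step of $Y_l$ lies in $[2,3]$, and that the remaining arms make clean transitions. As in Step 1, all arms other than $l$ follow their chains, and arm $l$ draws at most one sample.

Suppose arm $l$ drew none. Its window at $t_{r+2}$ would be the same as at $t_{r+1}$, while $W_i/n_i=\delta+O(L/\sqrt n)$. The right side of (2) for arm $l$ would be at most
$$2\omega-|\Lambda_{li}\delta|+O(L/\sqrt n)<0 .$$
Arm $l$ would then be active at $t_{r+2}$, which is impossible.

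Thus arm $l$ reaches a state $(1,y)$ with $y\ge2$, at the odd and orderly index $r+2$. By Lemma 5(iv),
$$M_{r+2}=\bar x-x(1,y)\ge\bar x-x(0,1)\ge p .$$
Lemma 6 now applies to arm $l$, and all earlier winners are still winners.

*Step 4: Assembly.* Use Step 2 and one clean transition to reach an even orderly index. If $x=0$ for every arm of the component, another clean transition vacates the even side.

Otherwise some arm of the component has $M\ge1$, and we steer it to a win. While the component contains an arm that has not won, choose one that is adjacent to a winner. At the next even index, this arm either has $M\ge1$ or has lost. In the second case apply Step 3. Then steer it to a win.

After at most $N$ repetitions, every arm of the component has won, and a clean odd batch vacates the odd side. The whole construction uses $O(n^{7/6})$ batches and has probability at least $\exp(-O(n^{5/6}))$. ■

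Any fixed nonzero coupling suffices in Theorem 2, whatever its sign and whatever the gaps of the coupled arms. By statement (iii), the bursts of different components, if far apart, remain apart for much longer than synchronization takes.

## VII. Consequences for Surveillance

*Corollary 1 (**Time to the first observation**):* For either kind of prior, suppose that an event after round $s$ changes the means of some arms in one component, and no other means. The following statements hold:

(i) if $s$ is uniform on $w$ consecutive times, all at least $hw$, then the wait until a changed arm is selected, divided by $w$, converges in law to the uniform distribution on $[0,1]$;

(ii) suppose $s$ is uniform on $\{1,\dots,T\}$, a changed arm becomes the unique best arm, $z^2\sim2\log w$, and $\log w\sim\frac12\log T$. Then the expected number of suboptimal selections made before the event is first observed is at least
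$$(1-o(1))\Big(T\log T\sum_{i\ne1}\Delta_i^{-2}\Big)^{1/2}.$$

*Proof:* Until a changed arm is selected, the run agrees with the run without the event, which is independent of $s$. In that run, with probability $1-o(1)$, each changed arm is selected in $(s,s+w]$, and only in an arc of length $o(w)$. The phase of $s$ is uniform, which proves (i).

For (ii), the selections before the event contribute at least $(1-o(1))\frac{T\log T}{2w}\sum_{i\ne1}\Delta_i^{-2}$. The wait contributes at least $(1-o(1))w/2$. The inequality of arithmetic and geometric means completes the proof. ■

The factor $\sqrt{\log T}$ in Theorem 1 of [1] is thus incurred before any evidence of the change is collected. A change detector that leaves the algorithm undisturbed until the event cannot remove it. If the same selections were evenly spaced, the two contributions above would total $O(\sqrt T)$ at $w=\sqrt T\log T$.

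As an illustration, consider the prior correlation $\exp(-0.3\,d_{il})$ used in [1], where $d_{il}$ is the Euclidean distance between regions. Arms $i$ and $l$ in different components are conditionally independent given arm 1 under the prior. This forces $d_{il}=d_{i1}+d_{1l}$. Hence there can be more than one component only if all regions lie on a line.

On the $5\times5$ grid of [1] there is therefore a single component. For large $w$, the robot inspects all 24 other regions in one short patrol per window and spends the rest of the window at the event. In a corridor, the precision matrix is tridiagonal, and the regions on the two sides of the event form separate components.

## VIII. Conclusions

We showed that SW-UCL organizes its exploration into one burst per window for each component of the prior precision graph. Sampling noise drives the bunching, and prior correlation extends it across arms. This gives the limiting law of the time until a new event is first observed, which is longer by a factor of order $\log w$ than the exploration budget requires.

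Several questions remain. The results are asymptotic in $w$, with the arms, gaps and prior fixed. We expect that the bound $h$ in Theorem 2 can be reduced to a power of $\log w$, but have proved such a bound only for the uninformative prior. A burst may also contain returns to the best arm, and we have not determined the number of transitions within it.
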